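# THE SMOOTHED COMPLEXITY OF KORPELEVICH'S EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient algorithm, without restarts or averaging, for an arbitrary monotone $L$-Lipschitz operator on a compact convex set $C\subseteq\mathbb R^d$ of diameter $D$, after a Gaussian vector with covariance $\sigma^2I$ has been added to the operator. For a constant step size $\alpha\le 1/(2L)$, the expected number of iterates with residual above $\varepsilon\le D$ is at most an absolute constant times
$$\Big(1+\frac{V_1(C)}{\alpha\sigma}+\frac{V_2(C)}{\alpha^2\sigma^2}\Big)\log\frac{2D}{\varepsilon},$$
where $V_1,V_2$ are intrinsic volumes. For every polytope with $V_1(C)\ge\alpha\sigma$, a suitable operator attains this order as $\varepsilon\to0$. The proof rests on a dimension-free $L^2$ bound for the curl of a bounded monotone map.

**Keywords:** Extragradient algorithms; rates of convergence; smoothed analysis; intrinsic volumes

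**MSC2020 Classification:** 47J25, 49J40, 47H05, 68Q25, 52A39

## 1. Introduction

Let $C\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $T:C\to\mathbb R^d$ be monotone and $L$-Lipschitz. For $q\in\mathbb R^d$, denote by $\mathrm{VIP}(T-q,C)$ the set of $u^*\in C$ with
$$\langle Tu^*-q,u-u^*\rangle\ge0\quad\text{for all }u\in C.$$
Starting from $u^0\in C$, Korpelevich's algorithm for this problem computes
$$\begin{cases}\overline u^k=P_C(u^k-\alpha(Tu^k-q)),\\ u^{k+1}=P_C(u^k-\alpha(T\overline u^k-q)).\end{cases}$$
Its progress is measured by the residual $\varphi(u^k):=\|u^k-\overline u^k\|$. We always assume $0<\alpha<1/L$ and put $\kappa:=1-\alpha^2L^2$.

**Theorem 1** ([7]). *If $\mathrm{VIP}(T-q,C)\neq\emptyset$, then the distance from $u^k$ to each solution is nonincreasing, and $(u^k)$ and $(\overline u^k)$ converge to the same solution.*

Pischke [13] analyzed this theorem quantitatively. The residual drops below $\varepsilon$ within $O(\varepsilon^{-2})$ steps, but the iterates in general have no computable rate of convergence. He obtains a rate of metastability and, given a modulus of regularity [6], a rate of convergence. The main example of such a modulus comes from Tseng's assumption [18] that the distance to the solution set is at most $\eta\varphi$ wherever $\varphi$ is small. This leaves open how fast the algorithm typically is when nothing is known about regularity.

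We answer this question in the smoothed model of Spielman and Teng [16]. The operator $T$ is arbitrary, and only its constant term is random: $q\sim N(0,\sigma^2I)$. For compact $C$ of diameter $D>0$, put
$$N_\varepsilon:=\#\{k\mid\varphi(u^k)>\varepsilon\},\qquad \Gamma:=1+\frac{V_1(C)}{\alpha\sigma}+\frac{V_2(C)}{\alpha^2\sigma^2},$$
where $V_j(C)$ is the $j$-th intrinsic volume. Our main result (Theorem 6) is that, for $0<\varepsilon\le D$,
$$\mathbb E N_\varepsilon\le 3\cdot10^5\,\frac{\Gamma}{\kappa}\log_2\frac{4D^2}{\kappa\varepsilon^2}.$$
If $\alpha L\le1/2$ and $\alpha\sigma\le V_1(C)$, then on *every* polytope $C$ this is the worst-case order over $T$ as $\varepsilon\to0$ (Corollary 9). We also obtain explicit rates of convergence for the iterates, both with high probability and in the mean (Theorem 7). We have not optimized the absolute constants.

The usual route through regularity does not lead to this result. By Mignot's theorem [10], the solution depends differentiably on $q$ almost everywhere, so Tseng's assumption holds almost surely. But the iteration bounds in [13, 18] are quadratic in the regularity constant. Already for $C=[-1,1]$ and $T=0$, the point $0$ has distance $1$ from the solution and residual at most $\alpha|q|$, so these bounds are of order at least $(\alpha q)^{-2}$. Even after truncation at $\varepsilon^{-2}$, this has mean of order $1/\varepsilon$.

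We instead separate two causes of slow convergence. Consider the derivative of the solution with respect to $q$. A large symmetric part makes the iterates drift slowly, at a cost linear in its size. A large skew part makes them spiral, at a quadratic cost. The symmetric part is only a measure, but the skew part is square integrable, with a bound in terms of $V_2(C)$ (Proposition 3). Lemma 5 establishes these two costs at each scale without any smoothness assumption. A summation over scales then gives the expectation with a single logarithm.

The closest earlier work is by Anagnostides and Sandholm [2]. For matrix games with Gaussian perturbations of all payoffs, they prove a polynomial multiple of $\log(1/\varepsilon)$ as a high-probability iteration bound for several methods, including Korpelevich's. Corollary 11 gives a bound in expectation in their model. Xiong [22] proves high-probability bounds for a restarted primal-dual method on random linear programs. See [5, 12] for the stability of optimizers under Gaussian perturbations, and [4] for smoothed complexity in continuous optimization more generally.

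Several ingredients are borrowed. Lemma 2 is the known description of the algorithm as a hybrid proximal extragradient method [11, 15]. Controlling the derivative of a monotone map through the area formula goes back to Alberti and Ambrosio [1]. Our Gaussian change of variables is close to Vitale's treatment of the Wills functional [21]. Adding an auxiliary potential to an energy estimate is familiar from hypocoercivity [20], and using Hopf's maximal inequality to avoid dimensional constants follows Stein and Strömberg [17].

## 2. Preliminary quantitative results

Until Section 3.4, $C$ is compact with diameter $D>0$. In this section we assume $\sigma=1$. This is no restriction, since passing to $(T/\sigma,q/\sigma,\alpha\sigma,L/\sigma)$ preserves the iterates, $\kappa$ and $\Gamma$.

We write $\gamma$ for both the standard Gaussian measure and its density, and $Z,Z_1,Z_2$ for independent standard Gaussian vectors. Matrix norms are operator norms. For compact convex $Y$, put
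$$h_Y(z):=\max_{x\in Y}\langle z,x\rangle,\qquad w(Y):=\mathbb E\,h_Y(Z).$$
Then $\operatorname{diam}Y\le\sqrt{2\pi}\,w(Y)$, and $w$ does not increase under orthogonal projections. Put $w:=w(C)$ and $W(z):=h_C(z)+h_C(-z)$, so that $\mathbb E\,W(Z)=2w$. We use the following known facts.

- **Intrinsic volumes** [9, 14, 19]. We have $V_1(C)=\sqrt{2\pi}\,w\ge D$ and
$$V_2(C)=\mathbb E\operatorname{area}\{(\langle Z_1,x\rangle,\langle Z_2,x\rangle)\mid x\in C\}\le V_1(C)^2/2.$$
- **Gaussian concentration** [3]. If $h$ is $l$-Lipschitz, then $\mathbb Ee^{h(Z)}\le e^{\mathbb Eh(Z)+l^2/2}$.
- **The solution map** [1, 10]. The map $p\mapsto\mathrm{VIP}(T-p,C)$ is maximal monotone, has nonempty values and is single-valued almost everywhere. Its element of least norm defines a monotone Borel map $S:\mathbb R^d\to C$.

For a given $q$, we put $u^*:=S(q)$ and $v^k:=(u^k-u^{k+1})/\alpha$.

**Lemma 2.** *There are numbers $e_k\ge0$ such that*
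$$\langle S(p)-\overline u^k,p-q-v^k\rangle\ge-e_k\quad\text{for all }p\in\mathbb R^d,\tag{1}$$
$$\|u^{k+1}-\overline u^k\|^2+2\alpha e_k\le(1-\kappa)\|u^k-\overline u^k\|^2.\tag{2}$$
*Consequently $G_k:=e_k+\langle v^k,\overline u^k-u^*\rangle\ge0$, $\|u^{k+1}-u^k\|\le2\|u^k-\overline u^k\|$, and*
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-2\alpha G_k-\kappa\|u^k-\overline u^k\|^2.\tag{3}$$

*Proof.* Write $u,\overline u,u^+,v$ for $u^k,\overline u^k,u^{k+1},v^k$. The vector $y:=v-T\overline u+q$ is an outer normal to $C$ at $u^+$, so $e_k:=\langle y,u^+-\overline u\rangle\ge0$. For $x=S(p)$,
$$\langle x-\overline u,p-q-v\rangle=\langle x-\overline u,p-Tx\rangle+\langle x-\overline u,Tx-T\overline u\rangle+\langle y,u^+-x\rangle-e_k.$$
The three inner products on the right are nonnegative, which gives (1). Next,
$$\begin{aligned}\alpha e_k&=\langle u-\alpha(Tu-q)-\overline u,u^+-\overline u\rangle+\alpha\langle Tu-T\overline u,u^+-\overline u\rangle-\|u^+-\overline u\|^2\\&\le\alpha L\|u-\overline u\|\,\|u^+-\overline u\|-\|u^+-\overline u\|^2,\end{aligned}$$
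and (2) follows from $2st\le s^2+t^2$. Taking $p=q$ in (1) gives $G_k\ge0$, and the bound on $\|u^+-u\|$ follows from (2). Finally, (3) follows from (2) and the identity
$$\|u^+-u^*\|^2=\|u-u^*\|^2-2\alpha\langle v,\overline u-u^*\rangle+\|u^+-\overline u\|^2-\|u-\overline u\|^2.\qquad\square$$

The next estimate is the source of the second intrinsic volume.

**Proposition 3.** *Let $S:\mathbb R^d\to C$ be any monotone Borel map. Its distributional derivative is $\Sigma+\Omega\,dz$, where $\Sigma$ is a measure with values in the positive semidefinite matrices, $\Omega$ is a function with values in the skew-symmetric matrices, and*
$$\int\gamma(z)\,d(\operatorname{tr}\Sigma)(z)\le w,\qquad \mathbb E\|\Omega(Z)\|^2\le18\,V_2(C).$$

*Proof.* By monotonicity, the symmetric part $\Sigma$ of the derivative is a positive semidefinite distribution, hence a measure. It is tempered because $S$ is bounded. Integration by parts gives $\int\gamma\,d(\operatorname{tr}\Sigma)=\mathbb E\langle Z,S(Z)\rangle\le w$.

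For the second bound, mollification and weak compactness in $L^2(\gamma)$ allow us to assume that $S$ is smooth. We may also assume $0\in C$ and $d\ge2$. Choose a unit vector $e$ minimizing $w':=w(P_{e^\perp}C)$, and note that $w'\le w$. We prove
$$\mathbb E\|\Omega(Z)\|^2\le36ww'\qquad\text{and}\qquad 2ww'\le V_2(C).\tag{4}$$

First, let $B=B_s+B_a$ be a matrix with symmetric part $B_s\succeq0$ and skew part $B_a$. Then
$$\det(I+B)\ge\det(I+B_a)\ge1+\|B_a\|^2.\tag{5}$$
Indeed, for $t\ge0$ the matrix $M_t:=I+tB_s+B_a$ and its inverse have positive definite symmetric parts. Hence $\frac d{dt}\ln\det M_t=\operatorname{tr}(M_t^{-1}B_s)\ge0$. The second inequality holds because the nonzero eigenvalues of $B_a$ come in conjugate imaginary pairs.

Let $\Lambda$ act as $1/(6w)$ on $\mathbb Re$ and as $1/(6w')$ on $e^\perp$. If $w'=0$, use a small positive number in its place and let it tend to zero at the end. Then $w(\Lambda C)\le1/3$, so $\operatorname{diam}(\Lambda C)^2/2\le\pi/9$.

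The map $z\mapsto y=z+\Lambda S(z)$ is a diffeomorphism of $\mathbb R^d$, because $\Lambda^{-1}+S$ is smooth and strongly monotone. Since $y-z\in\Lambda C$, we have $\gamma(z)\le\gamma(y)e^{h_{\Lambda C}(y)}$. Changing variables and using Gaussian concentration gives
$$\mathbb E\det(I+\Lambda\,DS(Z))\le\mathbb Ee^{h_{\Lambda C}(Z)}\le e^{1/3+\pi/9}<2.$$
Applying (5) to $\Lambda^{1/2}DS\,\Lambda^{1/2}$ yields $\mathbb E\|\Lambda^{1/2}\Omega\Lambda^{1/2}\|^2\le1$.

At any point, choose orthonormal $x,x'$ with $\langle\Omega x,x'\rangle=\|\Omega\|$. Rotating this pair in its plane, we can arrange $x'\perp e$. Thus
$$\|\Omega\|\le\|\Lambda^{1/2}\Omega\Lambda^{1/2}\|\,\|\Lambda^{-1/2}x\|\,\|\Lambda^{-1/2}x'\|\le6\sqrt{ww'}\,\|\Lambda^{1/2}\Omega\Lambda^{1/2}\|,$$
which proves the first inequality in (4).

For the second, fix $Z_1$ with $W(Z_1)>0$. Let $x_+$ maximize and $x_-$ minimize $\langle Z_1,\cdot\rangle$ on $C$, and put
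$$b:=x_+-x_-,\qquad Rx:=x-\frac{\langle Z_1,x\rangle}{W(Z_1)}\,b.$$
An area-preserving shear takes the planar set in the formula for $V_2(C)$ to
$$\{(\langle Z_1,x\rangle,\langle Z_2,Rx\rangle)\mid x\in C\}.$$
This convex set contains a horizontal segment of length $W(Z_1)$, since $Rx_+=Rx_-$. Its area is therefore at least $W(Z_1)/2$ times its height. The mean height over $Z_2$ is
$$2w(RC)\ge2w(P_{b^\perp}RC)=2w(P_{b^\perp}C)\ge2w'.$$
Hence $V_2(C)\ge w'\,\mathbb E\,W(Z_1)=2ww'$. $\square$

We now average these derivatives near $q$. For $0<r<1$, let $p_r(q,\cdot)$ be the density of $\sqrt{1-r^2}\,q+rZ$. For a measure $\mu$, put
$$\Pi_r\mu(q):=\int p_r(q,z)\,d\mu(z),$$
identifying a function $f$ with the measure $f\,dz$. This is the Ornstein–Uhlenbeck semigroup at the time $s$ given by $r^2=1-e^{-2s}$. In particular, $\int\Pi_r\mu\,d\gamma=\int\gamma\,d\mu$. Define
$$K_r:=\Pi_r(W+\operatorname{tr}\Sigma),\qquad H_r^2:=\Pi_r(\|\Omega\|^2),\qquad g_r:=\frac{K_r}\alpha+\frac{H_r^2}{\alpha^2}.$$
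Proposition 3 gives, for every $r\in(0,1)$,
$$\mathbb E\,g_r(q)\le\frac{3w}{\alpha}+\frac{18V_2(C)}{\alpha^2}\le18(\Gamma-1).\tag{6}$$

**Lemma 4.** *Fix $q\in\mathbb R^d$ and $0<r\le1/2$. Write $K=K_r(q)$, $H=H_r(q)$ and $c=e^{-1/2}$. There are a point $m\in C$, a vector field $F$ and a function $f$ on the closed unit ball with the following properties.*

*(i) If $x\in C$, $v\in\mathbb R^d$ and $e\ge0$ satisfy $\langle S(p)-x,p-q-v\rangle\ge-e$ for all $p$, then for all $\|\xi\|\le1$,*
$$cr\langle\xi,x-m\rangle\le e+\langle v,x-m-F(\xi)\rangle+3r^2K.$$

*(ii) $\|u^*-m\|\le5rK$.*

*(iii) $|f|\le rK/2$, and for all $\|\xi\|,\|\xi'\|\le1$,*
$$\langle F(\xi),\xi'-\xi\rangle\le f(\xi')-f(\xi)+\frac{rK}2\|\xi'-\xi\|^2+rH\|\xi'-\xi\|.$$

*Proof.* In this proof, expectations are over $Z$. Put
$$b:=\sqrt{1-r^2}\,q,\qquad z:=b+rZ,\qquad m:=\mathbb ES(z),\qquad K':=\Pi_r(\operatorname{tr}\Sigma)(q).$$
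Define
$$\Psi(\xi):=e^{(\|\xi\|^2-1)/2}\,\mathbb E\big[e^{i\langle\xi,Z\rangle}(S(z)-m)\big],\qquad F:=\operatorname{Im}\Psi.$$
Then $\Psi(0)=0$, and Gaussian integration by parts gives
$$D\Psi(\xi)=ir\,e^{(\|\xi\|^2-1)/2}\int e^{i\langle\xi,y-b\rangle/r}\,p_r(q,y)\,\big(d\Sigma(y)+\Omega(y)\,dy\big).$$
Hence, on the unit ball, the symmetric parts of $DF$ and $D\operatorname{Re}\Psi$ have norm at most $rK'$. The skew part of $DF$ has norm at most $r\,\Pi_r(\|\Omega\|)(q)\le rH$.

(i) Consider the weight
$$\omega(Z):=1+e^{(\|\xi\|^2-1)/2}\sin\langle\xi,Z\rangle\in[0,2].$$
It satisfies
$$\mathbb E\omega=1,\qquad\mathbb E[\omega Z]=c\xi,\qquad\mathbb E[\omega S(z)]=m+F(\xi)\in C.$$
Another integration by parts gives
$$\mathbb E[\omega\langle Z,S(z)-m\rangle]\le2rK'+\langle\xi,\operatorname{Re}\Psi(\xi)\rangle\le3rK'.$$
Put $p=z$ in the hypothesis, multiply by $\omega$ and take expectations. This yields
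$$0\le e+\langle m+F(\xi)-x,\,b-q-v\rangle+3r^2K'+cr\langle m-x,\xi\rangle.$$
Since $m+F(\xi)$ and $x$ both lie in $C$,
$$\langle m+F(\xi)-x,b-q\rangle\le\big(1-\sqrt{1-r^2}\big)W(q)\le r^2W(b)\le r^2\,\Pi_rW(q).$$
The second inequality uses $r\le1/2$, and the third is Jensen's inequality. This proves (i).

(ii) Apply (i) with $x=u^*$, $v=0$, $e=0$ and $\xi$ a unit vector in the direction of $u^*-m$. Note that $3/c<5$.

(iii) Put $f(\xi):=\int_0^1\langle F(t\xi),\xi\rangle\,dt$. The bound on the symmetric part of $DF$ gives $|\langle F(t\xi),\xi\rangle|\le trK$, so $|f|\le rK/2$. Moreover,
$$\nabla f(\xi)-F(\xi)=\int_0^1t\,(DF^\top-DF)(t\xi)\,\xi\,dt$$
has norm at most $rH$. With $\Delta:=\xi'-\xi$, it follows that
$$\begin{aligned}f(\xi')-f(\xi)&\ge\int_0^1\langle F(\xi+t\Delta),\Delta\rangle\,dt-rH\|\Delta\|\\&\ge\langle F(\xi),\Delta\rangle-\frac{rK}2\|\Delta\|^2-rH\|\Delta\|.\qquad\square\end{aligned}$$

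The following deterministic estimate is the core of the argument. It is linear in $K_r$ and quadratic only in $H_r$.

**Lemma 5.** *Suppose that $n\ge1$ consecutive iterates satisfy $\ell/2<\|u^k-u^*\|\le\ell$. If*
$$\frac{10\ell}{\alpha n}\le r\le\frac{20\ell}{\alpha n}\qquad\text{and}\qquad r\le\frac12,$$
*then $\kappa n\le3200\,(1+g_r(q))$.*

*Proof.* Renumber the iterates as $u^0,\dots,u^{n-1}$. All sums below run over $0\le k<n$. Put $\xi_k:=(u^k-u^*)/\ell$ for $0\le k\le n$, and $\Delta_k:=\xi_{k+1}-\xi_k$. Then $\|\xi_k\|\le1$ and $v^k=-\ell\Delta_k/\alpha$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\sum G_k\le\frac{\ell^2}{2\alpha},\qquad\sum\|u^k-\overline u^k\|\le\ell\sqrt{\frac n\kappa},\qquad\sum\|\Delta_k\|^2\le\frac4\kappa,\qquad\sum\|\Delta_k\|\le2\sqrt{\frac n\kappa}.$$
Apply Lemma 4(i) with $(x,v,e,\xi)=(\overline u^k,v^k,e_k,\xi_k)$ and sum over $k$:
$$cr\sum\langle\xi_k,\overline u^k-m\rangle\le\sum G_k+\Big\langle\sum v^k,u^*-m\Big\rangle+\frac\ell\alpha\sum\langle F(\xi_k),\Delta_k\rangle+3nr^2K.$$

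Since $\|\xi_k\|>1/2$ for $k<n$, Lemma 4(ii) shows that the left side is at least
$$cr\Big(\frac{n\ell}4-\ell\sqrt{\frac n\kappa}-5nrK\Big).$$
On the right, $\|\sum v^k\|\le2\ell/\alpha$, so the second term is at most $10\ell rK/\alpha$. In the third term, the values of $f$ in Lemma 4(iii) telescope, giving
$$\sum\langle F(\xi_k),\Delta_k\rangle\le rK+\frac{2rK}\kappa+2rH\sqrt{\frac n\kappa}.$$
Dividing by $rn\ell$, we obtain
$$\frac c4\le\frac{1+2H/\alpha}{\sqrt{\kappa n}}+(5c+3)\frac{rK}\ell+\frac{\ell}{2\alpha rn}+\frac{13K}{\alpha\kappa n}.$$

We have $c/4>3/20$. By the choice of $r$, the second term on the right is at most $121K/(\alpha n)$, and the third is at most $1/20$. Hence
$$\frac1{10}\le\frac{1+2H/\alpha}{\sqrt{\kappa n}}+\frac{134K}{\alpha\kappa n}.$$
One of these two terms is at least $1/20$. Thus either
$$\kappa n\le400(1+2H/\alpha)^2\le800+3200H^2/\alpha^2$$
or $\kappa n\le2680K/\alpha$. Both imply the claim. $\square$

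## 3. Quantitative convergence of the perturbed algorithm

In this section, $q\sim N(0,\sigma^2I)$ with arbitrary $\sigma>0$.

### 3.1. The expected number of iterations

**Theorem 6.** *Let $C$ be compact and convex with diameter $D>0$, let $T$ be monotone and $L$-Lipschitz, and let $0<\alpha<1/L$. For $0<\varepsilon\le D$,*
$$\mathbb EN_\varepsilon\le3\cdot10^5\,\frac\Gamma\kappa\,\log_2\frac{4D^2}{\kappa\varepsilon^2}.$$
*The starting point $u^0\in C$ may depend measurably on $q$.*

*Proof.* Assume $\sigma=1$ and fix $q$. For $i\ge0$, put $\ell_i:=2^{-i}D$, and let $n_i$ be the number of $k$ with
$$\ell_i/2<\|u^k-u^*\|\le\ell_i\qquad\text{and}\qquad\varphi(u^k)>\varepsilon.$$
By (3), we have $N_\varepsilon=\sum_in_i$ and $n_i\le\ell_i^2/(\kappa\varepsilon^2)$. Since the distance to $u^*$ is nonincreasing, the $i$-th shell contains at least $n_i$ consecutive iterates.

For $n_i\ge1$, put $\rho_i:=10\ell_i/(\alpha n_i)$. The indices with $\rho_i>1/2$ contribute at most
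$$\sum_i\frac{20\ell_i}\alpha=\frac{40D}\alpha\le40\Gamma.$$
For each remaining index, let $r_i\le1/2$ be the integer power of two in $[\rho_i,2\rho_i)$. Lemma 5 gives $\kappa n_i\le3200(1+g_{r_i}(q))$. Moreover, $r_i$ belongs to the deterministic set
$$\mathcal R:=\Big\{2^{-j}\ \Big|\ j\ge1,\ \frac{10\kappa\varepsilon^2}{\alpha D}\le2^{-j}<\frac{20D}\alpha\Big\},$$
which has at most $\log_2(4D^2/(\kappa\varepsilon^2))$ elements.

Many shells may share the same $r\in\mathcal R$, but their contributions decrease geometrically. Indeed, $r_i=r$ implies
$$\frac{10\ell_i}{\alpha r}\le n_i<\frac{20\ell_i}{\alpha r}.$$
If $i_0$ is the least such index, then
$$\sum_{i:\,r_i=r}n_i\le\frac{40\ell_{i_0}}{\alpha r}\le4n_{i_0}\le\frac{12800}\kappa(1+g_r(q)).$$
Therefore, for every starting point,
$$N_\varepsilon\le40\Gamma+\frac{12800}\kappa\sum_{r\in\mathcal R}(1+g_r(q)).$$
Taking expectations and using (6) finishes the proof. $\square$

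The residual cannot be replaced here by the distance to the solution. For $C=[-1,1]$, $T=0$ and $u^0=0$, reaching distance $1/2$ takes at least $1/(2\alpha|q|)$ steps, and this has infinite mean.

### 3.2. A rate of convergence

Although the mean time to reach a given distance can be infinite, the distances themselves admit explicit uniform rates.

**Theorem 7.** *Let $C,T,\alpha$ be as in Theorem 6. For $0<\delta<1$, put*
$$n:=\Big\lceil\frac{2\cdot10^5\,\Gamma}{\kappa\delta}\Big\rceil.$$
*With probability at least $1-\delta$, the solution $u^*$ is unique and*
$$\|u^k-u^*\|\le2^{-\lfloor k/n\rfloor}\|u^0-u^*\|\qquad\text{for all }u^0\in C\text{ and }k\in\mathbb N.$$
*Moreover, $\mathbb E\|u^k-u^*\|\le2\cdot10^6\,D\Gamma/(\kappa k)$ for all $k\ge1$.*

*Proof.* Assume $\sigma=1$. We use Hopf's maximal inequality [8]: if $P$ is a Markov operator preserving $\gamma$ and $0\le g\in L^1(\gamma)$, then
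$$\gamma\Big\{\sup_{M\ge1}\frac1M\sum_{j=0}^{M-1}P^jg>\lambda\Big\}\le\frac1\lambda\int g\,d\gamma.$$
Write $r(s):=\sqrt{1-e^{-2s}}$. For $h>0$, apply this inequality to $P=\Pi_{r(h)}$ and $g=g_{r(h)}$. By the semigroup property and (6), the set
$$\mathcal G_h:=\Big\{q\ \Big|\ \frac1M\sum_{j=1}^Mg_{r(jh)}(q)\le\frac{18\Gamma}\delta\text{ for all }M\ge1\Big\}$$
has probability at least $1-\delta$. So does the set $\mathcal G$ of those $q$ that lie in infinitely many $\mathcal G_{1/i}$.

Let $q\in\mathcal G$ and $0<\rho\le1/2$, and write $\rho=r(t)$. Choose $h\le t$ with $q\in\mathcal G_h$, and put $M:=\lfloor t/h\rfloor$. Some $j\in(M/2,M]$ satisfies $g_{r(jh)}(q)\le36\Gamma/\delta$. Since $t/4<jh\le t$ and $r(s)^2$ is concave, $r(jh)\in[\rho/2,\rho]$.

Now suppose that $\ell:=\|u^k-u^*\|>0$ and $\|u^{k+n}-u^*\|>\ell/2$. The number $\rho:=20\ell/(\alpha n)$ is at most $1/2$, because $\ell\le D\le\alpha\Gamma$. The previous paragraph and Lemma 5 give
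$$\kappa n\le3200(1+36\Gamma/\delta),$$
contrary to the definition of $n$. Thus every $n$ steps halve the distance. Starting at an arbitrary solution shows uniqueness.

Finally, put $A:=3\cdot10^5\,\Gamma/\kappa$, so that $n\le A/\delta$. For $j\ge0$, the choice $\delta=A(j+1)/k$ gives
$$\mathbb P\big(\|u^k-u^*\|>2^{-j-1}D\big)\le A(j+1)/k,$$
a bound that is trivial when $\delta\ge1$. Hence
$$\mathbb E\|u^k-u^*\|\le\sum_{j\ge0}2^{-j}D\,\frac{A(j+1)}k=\frac{4AD}k.\qquad\square$$

### 3.3. Lower bounds on polytopes

We prove lower bounds for the stopping time
$$t_\varepsilon:=\min\{k\mid\varphi(u^k)\le\varepsilon\}\le N_\varepsilon,$$
with a starting point fixed before $q$ is drawn.

Let $C$ be a polytope. For a face $F$, let $E_F$ be its direction space and $|F|$ its volume in its own dimension. Let $N_F\subseteq E_F^\perp$ be its normal cone, and let $\gamma_F$ be the standard Gaussian measure of $N_F$ within $E_F^\perp$. Then [14]
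$$V_j(C)=\sum_{\dim F=j}|F|\gamma_F.$$
On the open set $U_F:=\operatorname{ri}F+\operatorname{ri}N_F$, the projection $P_C$ agrees with the projection onto the affine hull of $F$.

**Theorem 8.** *Let $C$ be a polytope of positive diameter. Fix $u^0\in C$, $\sigma>0$ and $0<\alpha<1/L$.*

*(i) For $T=0$,*
$$\liminf_{\varepsilon\to0}\frac{\mathbb Et_\varepsilon}{\ln(1/\varepsilon)}\ge\frac{V_1(C)}{\sqrt{2\pi}\,\alpha\sigma}.$$

*(ii) With the supremum taken over skew-symmetric linear $T$ of norm at most $L$,*
$$\sup_T\,\liminf_{\varepsilon\to0}\frac{\mathbb Et_\varepsilon}{\ln(1/\varepsilon)}\ge\frac{V_2(C)}{\pi\alpha^2\sigma^2}.$$

*Proof.* (i) Here $u^{k+1}=\overline u^k=P_C(u^k+\alpha q)$. The residuals are nonincreasing because $P_C$ is nonexpansive.

Fix an edge $F$ with unit direction $e$, and fix $y\in\operatorname{ri}N_F$. For $q=y$, the solution set is $F$, so the iterates converge to some $x\in F$. Let $l_+$ and $l_-$ be the distances from $x$ to the endpoints of $F$ in the directions $e$ and $-e$. Then $l_++l_-=|F|$.

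We have $P_C=P_F$ on a neighborhood of $F+\alpha y$. Indeed, the inequality $\langle z-P_Fz,x'-P_Fz\rangle\le0$ always holds for the two vertices $x'$ of $F$. For every other vertex, it holds strictly on the compact set $F+\alpha y$, and hence nearby.

Let $\zeta>0$ be small. By continuity of each iterate in $q$, there are $k_0$ and $0<s_0<\zeta/\alpha$ such that $\|u^{k_0}-x\|<\zeta$ whenever $q=y+se$ with $|s|\le s_0$. The next iterate then lies on $F$, within $2\zeta$ of $x$. Subsequent iterates move along $F$ in steps of length $\alpha|s|$, until a last step reaches the endpoint. Consequently,
$$t_\varepsilon\ge\frac{l_{\operatorname{sign}s}-2\zeta}{\alpha|s|}-1\qquad\text{for }\varepsilon/\alpha<|s|\le s_0.$$
Integrate against the $N(0,\sigma^2)$ density of $s$, divide by $\ln(1/\varepsilon)$, and let first $\varepsilon\to0$ and then $\zeta\to0$. For every fixed $s_1>0$, the range $|s|\le s_1$ thus contributes at least $|F|/(\sqrt{2\pi}\,\alpha\sigma)$ to the lower limit.

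Now let $y$ range over a compact subset $Y_F\subseteq\operatorname{ri}N_F$. For small $s_1$, the sets $Y_F+[-s_1,s_1]e$ belonging to different edges are disjoint. Apply Fatou's lemma in $y$, sum over the edges, and let each $Y_F$ exhaust $\operatorname{ri}N_F$. This proves (i).

(ii) We may assume that $C$ has a two-dimensional face. Choose a skew-symmetric matrix $J$ whose compression to $E_F$ is nonzero for every such face $F$. This only requires avoiding finitely many proper linear subspaces. Write the compression as $b_FR_F$, where $b_F>0$ and $R_F$ is a quarter turn of $E_F$. For small $\beta>0$, put $T:=\beta J$ and
$$Q_F:=\{\beta Ju+y\mid u\in\operatorname{ri}F,\ y\in\operatorname{ri}N_F\}.$$
For $q=\beta Ju+y\in Q_F$, the point $u$ is a solution. Since solutions are almost surely unique, the sets $Q_F$ are disjoint up to null sets. The parametrization of $Q_F$ is injective with Jacobian $\beta^2b_F^2$. Hence, as $\beta\to0$,
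$$\mathbb P(q\in Q_F)=(1+o(1))\,\frac{\beta^2b_F^2\,|F|\gamma_F}{2\pi\sigma^2}.\tag{7}$$

Fix $q\in Q_F$ with unique solution $u^*$. Since $u^*-\alpha(Tu^*-q)\in U_F$, Theorem 1 shows that eventually both projections in each step are projections onto the affine hull of $F$. With $\tau:=\alpha\beta b_F$, we then have
$$u^{k+1}-u^*=\big((1-\tau^2)I-\tau R_F\big)(u^k-u^*),\qquad\varphi(u^k)=\tau\|u^k-u^*\|.$$
Unless some iterate equals $u^*$, it follows that
$$\lim_{\varepsilon\to0}\frac{t_\varepsilon}{\ln(1/\varepsilon)}=\frac2{-\ln(1-\tau^2+\tau^4)}=\frac{2+o(1)}{\alpha^2\beta^2b_F^2}\qquad(\beta\to0).\tag{8}$$

It remains to exclude finite termination. For fixed $k$, the iterate $u^k$ is piecewise affine in $q$. Its linear parts belong to a finite list of matrix polynomials in $\beta$, indexed by the faces onto which the first $2k$ projections fall. On $Q_F$, the solution is affine in $q$ with linear part $(\beta b_F)^{-1}R_F^{-1}P_{E_F}$. This equals a given matrix polynomial for only finitely many $\beta$.

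Thus, outside a countable set of values of $\beta$, we have $u^k\ne u^*$ for all $k$ and almost all $q\in Q_F$. For such $\beta$, combine (7), (8) and Fatou's lemma, and sum over $F$. Letting $\beta\to0$ proves (ii). $\square$

The examples in (ii) need order $\beta^{-2}$ steps to halve the distance, with probability of order $\beta^2$. The dependence on $1/\delta$ in Theorem 7 is therefore also optimal.

**Corollary 9.** *Let $C$ be a polytope and fix $u^0\in C$. Suppose that $\alpha L\le1/2$ and $0<\alpha\sigma\le V_1(C)$. With suprema taken over all monotone $L$-Lipschitz operators,*
$$\frac\Gamma9\le\sup_T\,\liminf_{\varepsilon\to0}\frac{\mathbb Et_\varepsilon}{\ln(1/\varepsilon)}\le\sup_T\,\limsup_{\varepsilon\to0}\frac{\mathbb EN_\varepsilon}{\ln(1/\varepsilon)}\le2\cdot10^6\,\Gamma.$$

*Proof.* The upper bound is Theorem 6 with $\kappa\ge3/4$. For the lower bound, use Theorem 8 together with
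$$\Gamma\le\frac{2V_1(C)}{\alpha\sigma}+\frac{V_2(C)}{\alpha^2\sigma^2}\qquad\text{and}\qquad2\sqrt{2\pi}+\pi<9.\qquad\square$$

### 3.4. Unbounded sets and matrix games

As in [13], compactness can be replaced by a bound on the distance to a solution.

**Corollary 10.** *Let $C$ be closed and convex, let $T$ be monotone and $L$-Lipschitz, and let $0<\alpha<1/L$. Fix $u^0\in C$ and $B>0$. Let $\mathcal E$ be the event that $\mathrm{VIP}(T-q,C)$ contains a point within distance $B$ of $u^0$. For $0<\varepsilon\le B$,*
$$\mathbb E[N_\varepsilon\mathbf 1_{\mathcal E}]\le\frac{3\cdot10^5}\kappa\Big(1+\frac{8B\sqrt d}{\alpha\sigma}\Big)^2\log_2\frac{144B^2}{\kappa\varepsilon^2}.$$

*Proof.* On $\mathcal E$, let $u^*$ be such a solution. Then $\|u^k-u^*\|\le B$ by Theorem 1. Since $u^*=P_C(u^*-\alpha(Tu^*-q))$, we also have $\|\overline u^k-u^*\|\le(1+\alpha L)B\le2B$.

All iterates therefore lie in $C':=C\cap\overline B_{3B}(u^0)$ and agree with those computed on $C'$. Apply Theorem 6 to $C'$, using
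$$\operatorname{diam}C'\le6B,\qquad V_1(C')\le3B\sqrt{2\pi d}\le8B\sqrt d,\qquad V_2(C')\le V_1(C')^2/2.\qquad\square$$

This covers the primal-dual formulations of linear and semidefinite programs, where $T(x,y)=(c-A^\top y,Ax-b)$ and $L=\|A\|$. Only $b$ and $c$ are perturbed, and the constraint map $A$ may be arbitrarily ill-conditioned.

We next treat the model of [2]. Let $A=\overline A+\sigma G$, where $\overline A\in[-1,1]^{m\times n}$, the entries of $G$ are independent standard Gaussians, $0<\sigma\le1$ and $2\le m,n\le d$. Let $A_0:=P_mAP_n$, where $P_j$ is the orthogonal projection onto $\mathbf 1^\perp\subseteq\mathbb R^j$.

**Corollary 11.** *Run the algorithm on the product of the two probability simplices, with the operator $(x,y)\mapsto(Ay,-A^\top x)$, no further perturbation, and $\alpha=1/(2\|A_0\|)$. Then, for $0<\varepsilon\le1$,*
$$\mathbb EN_\varepsilon=O\Big(\frac{d^3\log d}{\sigma^2}\log\frac2\varepsilon\Big)$$
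*with an absolute implied constant.*

*Proof.* Adding a multiple of $\mathbf 1$ does not affect projection onto a simplex. We may therefore replace the operator by
$$(x,y)\mapsto\big(A_0y+P_mA\mathbf 1/n,\ -A_0^\top x-P_nA^\top\mathbf 1/m\big),$$
which is monotone with Lipschitz constant $\|A_0\|$. The Gaussian quantities $A_0$, $P_mA\mathbf 1/n$ and $P_nA^\top\mathbf 1/m$ are independent. The last two have covariances $\sigma^2P_m/n$ and $\sigma^2P_n/m$.

After adding irrelevant noise in the directions $\mathbf 1$, the constant term thus has an independent summand with law $N(0,\sigma^2I/d)$. Condition on everything else and apply Theorem 6. The product of the simplices has $V_1=O(\sqrt{\log d})$ and diameter $2$, so
$$\Gamma=O\big(1+\|A_0\|^2\,d\log d/\sigma^2\big).$$
Finally, $\mathbb E\|A_0\|^2\le2d^2$. $\square$

**Remark 12.** The proofs of Theorems 6 and 7 use the algorithm only through (1), (2) and the inclusions $u^0,\overline u^k\in C$. They therefore apply to every constant-step hybrid proximal extragradient method [15] with these properties, for any maximal monotone operator whose domain lies in $C$. One takes $S$ to be the least-norm selection of the inverse operator. For example, the proximal point algorithm satisfies (1) and (2) with $\overline u^k=u^{k+1}$, $e_k=0$ and $\kappa=1$.
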